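# Projecting GWAS Summary Statistics: The Minimax Cost of Orthogonal Projection and a Rate-Optimal Alternative

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian polygenic risk scores (PRS) are usually built from summary statistics of a genome-wide association study (GWAS) and a linkage disequilibrium (LD) matrix estimated in a separate reference panel. When the panel size $n$ is below the number of variants $p$, the posterior can be improper. A recent remedy projects the summary statistics orthogonally onto the column space of the LD matrix. We determine what this step costs. For sparse effects and well-conditioned Gaussian genotypes, it multiplies the minimax shortfall in prediction $R^2$ by a factor of order $p/n$, whatever method is applied afterwards. With $s$ causal variants and an unlimited GWAS, the required panel size rises from $s\log(p/s)$ to $\sqrt{ps\log(p/s)}$. We also find the best rate attainable by any linear repair. A random oblique projection attains it, but in general it still falls short of the rate for the raw statistics. Finally, we show that the loss is avoidable. After projection in the maximum norm, the bridge posterior is always proper and, with suitable hyperparameters, contracts at the minimax rate of the raw statistics.

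## 1 Introduction

Polygenic risk scores predict a trait from a weighted sum of genotypes. Because individual records are seldom shared, the weights are commonly estimated from marginal GWAS associations, with the correlations among variants taken from an external panel (Zhu and Stephens, 2017). The panel is often small, and its LD matrix is then singular.

Dun et al. (2024) showed that this has a serious consequence for Bayesian inference. The summary statistics generally fall outside the column space of the LD matrix, and heavy-tailed shrinkage priors then give an improper posterior. Their method, PRS-Bridge, restores propriety by orthogonal projection onto that space and uses the bridge prior of Polson et al. (2014). The low-rank model of Zheng et al. (2024) likewise uses the statistics through their inner products with reference eigenvectors, and Zou et al. (2022) discuss singular LD matrices in fine-mapping. Dun et al. found empirically that the discarded component can be useful, but they did not quantify it. This leaves a basic question: how much accuracy does the projection give up, and is any loss necessary to obtain a proper posterior?

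Existing theory concerns the raw statistics. The closest work is that of Li et al. (2022), who established the minimax rate for sparse regression from marginal statistics and a reference panel. Su et al. (2024) derived asymptotic risks of reference-panel lasso and ridge estimators. In compressed sensing, Arias-Castro and Eldar (2011) showed that compressing a noisy $p$-vector to $n$ measurements inflates the noise variance by $p/n$. This effect, called noise folding, accounts for one term in our rates, but it predicts no loss when the GWAS is noiseless. Contraction theory for bridge and other shrinkage priors assumes a correctly specified individual-level likelihood (Song and Liang, 2017; Ke and Fan, 2021).

This article makes three contributions. First, we derive matching upper and lower bounds for prediction from orthogonally projected statistics. They reveal a loss that persists for any GWAS size. Second, we find the optimal rate among all linear repairs and show that orthogonal projection is not optimal even in this class. Finally, we introduce a nonlinear projection, computed by a linear program, under which the bridge posterior attains the minimax rate of the raw statistics.

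## 2 Information Retained by Projected GWAS Summary Statistics

### 2.1 Model for Summary Statistics and LD Reference Data

Consider $p$ standardized variants, such as those in one LD block, with effects $\beta$ and population LD matrix $D$. We observe summary statistics $b$ from a GWAS of size $N$ and an independent $n\times p$ reference genotype matrix $X$, with

$$
b\sim\mathcal N(D\beta,\;D/N),\qquad \text{rows of }X\ \overset{\text{iid}}{\sim}\ \mathcal N(0,D).
$$

The law of $b$ is the population-level model of Dun et al. (2024). Replacing $D$ by $D_{\rm ref}=X^TX/n$ gives the nominal likelihood

$$
\exp\{N(b^T\beta-\beta^TD_{\rm ref}\beta/2)\}, \tag{1}
$$

which is bounded in $\beta$ if and only if $b\in\operatorname{col}(D_{\rm ref})$. A *repair* replaces $b$ by a vector in this space. The orthogonal repair is $P_{\rm ref}b$, where $P_{\rm ref}$ is the orthogonal projector onto $\operatorname{col}(D_{\rm ref})$.

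For a trait of unit variance, the score with weights $\hat\beta$ has out-of-sample accuracy $R^2(\hat\beta)=(\hat\beta^TD\beta)^2/\hat\beta^TD\hat\beta$, with $R^2(0)=0$. Our loss is its shortfall from the heritability:

$$
\ell(\hat\beta)=\beta^TD\beta-R^2(\hat\beta)=\min_{t\in\mathbb R}\,(t\hat\beta-\beta)^TD(t\hat\beta-\beta).
$$

The parameter space is

$$
\Theta=\{(\beta,D):\ \|\beta\|_0\le s,\ \ \beta^TD\beta\le h^2,\ \ D_{jj}=1,\ \ \kappa^{-1}I\preceq D\preceq\kappa I\}.
$$

Throughout, $\kappa>1$ is fixed, $0<h\le1$, $2\le s\le n$, and $p\ge C_0n$ for a sufficiently large $C_0=C_0(\kappa)$. We write

$$
L=s\log(ep/s).
$$

Positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $\kappa$.

### 2.2 Loss of Accuracy Caused by Orthogonal Projection

Let $\mathcal R_{\rm raw}$ be the minimax risk $\inf_{\hat\beta}\sup_\Theta\mathbb E\,\ell(\hat\beta)$ over possibly randomized estimators based on $(X,b)$. Let $\mathcal R_{\rm orth}$ be the same quantity for estimators based on $(X,P_{\rm ref}b)$.

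**Theorem 1.** *The minimax risks satisfy*

$$
\mathcal R_{\rm raw}\asymp\min\Big\{h^2,\ L\Big(\frac1N+\frac{h^2}{n}\Big)\Big\},
\qquad
\mathcal R_{\rm orth}\asymp\min\Big\{h^2,\ \frac pn\,L\Big(\frac1N+\frac{h^2}{n}\Big)\Big\}.
$$

The proof is in Supplement Section S1. The first rate is essentially that of Li et al. (2022), adapted to our model and loss as a baseline. The second shows that projecting has the same effect as keeping only a fraction $n/p$ of both the GWAS and the reference panel.

In particular, suppose that $N\ge n/h^2$. From the raw statistics, a shortfall of $o(h^2)$ is attainable exactly when $n\gg L$. After projection, it is attainable exactly when $n\gg\sqrt{pL}$. This holds even when $\kappa$ is close to one, so that LD is weak.

The term $h^2pL/n^2$ has a simple interpretation. Given $X$, observing $P_{\rm ref}b$ is equivalent to observing $D_{\rm ref}b$, whose mean is $D^2\beta$. The analyst must therefore undo $D^2$ in place of $D$. The natural unbiased estimate of an entry of $D^2$, such as an LD score, has variance of order $p/n^2$, compared with $1/n$ for an entry of $D$. The lower bound shows that no method avoids this difficulty.

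The bound covers every prior and every further truncation to leading eigenvectors. It also holds when a tuning sample selects among a bounded number of fitted scores (Section S1).

### 2.3 Limits of Linear Repairs

One might hope to avoid the loss with a different linear map. A *linear repair* is $Tb$, where the matrix $T$ is a function of $X$ and an independent random seed, and $\operatorname{col}(T)\subseteq\operatorname{col}(D_{\rm ref})$. Let $\mathcal R_{\rm lin}$ be the minimax risk when we optimize over both $T$ and an estimator based on $X$, the seed and $Tb$.

**Theorem 2.** *We have*

$$
\mathcal R_{\rm lin}\asymp\min\Big\{h^2,\ L\Big(\frac{p}{nN}+\frac{h^2}{n}\Big)\Big\}.
$$

*The rate is attained using the oblique projection $T=X^T(GX^T)^{-1}G$, where $G$ is an independent $n\times p$ standard Gaussian matrix.*

The proof is also in Section S1. The two losses in Theorem 1 thus have different origins. Inflation of the GWAS noise is common to all linear repairs. Inflation of the reference error arises because the same individuals are used both to compress $b$ and to estimate LD. Compressing with pure noise avoids it.

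## 3 Methods

### 3.1 Maximum-Norm Projection of Summary Statistics

By Theorem 2, a repair that preserves the raw rate for all $N$ must be nonlinear. We propose

$$
\tilde b\in\operatorname*{arg\,min}_{v\in\operatorname{col}(D_{\rm ref})}\|b-v\|_\infty . \tag{2}
$$

This is a linear program in $n+1$ variables with no tuning parameter, and any measurable choice of minimizer may be used. Datta and Zou (2017) used the same norm for a different repair, making a noisy Gram matrix positive semidefinite.

To see why this norm is suitable, let $\beta_0$ be the true effect vector. The vector $D_{\rm ref}\beta_0$ is feasible in (2), so

$$
\|\tilde b-D_{\rm ref}\beta_0\|_\infty\le2\,\|b-D_{\rm ref}\beta_0\|_\infty. \tag{3}
$$

The repair therefore at most doubles the largest coordinate of the likelihood score at the truth.

### 3.2 Contraction of the Bridge Posterior

Substituting $\tilde b$ into (1) and using the bridge prior gives

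$$
\pi(\beta\mid\tilde b,X)\propto\exp\Big\{N\Big(\tilde b^T\beta-\tfrac12\beta^TD_{\rm ref}\beta\Big)-\sum_{j=1}^p|\beta_j/\tau|^\alpha\Big\}. \tag{4}
$$

This distribution is always proper. It is the PRS-Bridge posterior at a fixed global scale $\tau$ with a different input vector, so the same Gibbs updates apply.

**Theorem 3.** *There are constants $K,c_1,C$, depending only on $\kappa$, with the following property. Suppose $L\le c_1n$, let $0<\alpha\le1$, and set*

$$
\varepsilon^2=K\Big(\frac{p^\alpha}{\alpha N}+\frac{h^2\log p}{n}\Big),\qquad \tau=\varepsilon\,(KN\varepsilon^2)^{-1/\alpha}.
$$

*For every $(\beta_0,D)\in\Theta$, with probability at least $1-C/p$,*

$$
\int\|\beta-\beta_0\|^2\,\pi(\beta\mid\tilde b,X)\,d\beta\le Cs\varepsilon^2 .
$$

*The posterior mean $\bar\beta$ satisfies $\sup_\Theta\mathbb E\,\ell(\bar\beta)\le Cs\varepsilon^2$.*

The proof is in Section S2. The prior does not depend on $s$. The factor $p^\alpha/\alpha$ is minimized at $\alpha=1/\log p$, where the bound has order $s\log p\,(1/N+h^2/n)$. For $s\le\sqrt p$, this is the order of $\mathcal R_{\rm raw}$. A fixed exponent gives the same rate once $N$ is large enough for the reference term to dominate.

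For a direct comparison, fix $s$ and $h$, and take $n\asymp\sqrt p$ and $N\ge n$. Every method based on the orthogonal projection misses a fixed fraction of the heritability in the worst case. The posterior mean under (4) with $\alpha=1/\log p$ misses only $O(\log p/\sqrt p)$.

## 4 Discussion

Making summary statistics compatible with a singular LD matrix need not reduce the rate of convergence. Orthogonal projection costs a factor $p/n$, the best linear repair removes part of that cost, and the maximum-norm projection can remove all of it.

The factor $p/n$ also appears without sparsity. Let $D=I$, $\beta\sim\mathcal N(0,h^2I/p)$ and $\omega=Nh^2/(Nh^2+p)$. The raw score $\hat\beta=b$ has expected $R^2$ of at least $\omega h^2$. Given the projected data, $\beta$ has mean $\omega P_{\rm ref}b$ and covariance at most $h^2I/p$. No score based on those data can therefore have expected $R^2$ above $(n/p)\omega h^2+h^2/p$.

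Dun et al. (2024) found that larger LD blocks reduced accuracy with a panel of about 500 individuals and improved it with a very large panel. This agrees in direction with Theorem 1. Our results, however, assume Gaussian genotypes and a bounded condition number, and the constants are not optimized. Real LD matrices have many small eigenvalues, which may make orthogonal projection less costly. We have not evaluated (2) numerically, and Theorem 3 does not cover a hyperprior on $\tau$. Both are natural next steps.

## References

Arias-Castro, E. and Eldar, Y. C. (2011). Noise folding in compressed sensing. arXiv:1104.3833.

Candès, E. J. and Davenport, M. A. (2013). How well can we estimate a sparse vector? *Applied and Computational Harmonic Analysis* 34, 317–323.

Candès, E. J. and Tao, T. (2007). The Dantzig selector. *Annals of Statistics* 35, 2313–2351.

Datta, A. and Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. *Annals of Statistics* 45, 2400–2426.

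Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Dun, Y., Chatterjee, N., Jin, J. and Nishimura, A. (2024). Constructing genetic risk scores: robust Bayesian approach through projected summary statistics and flexible shrinkage. arXiv:2401.15014.

Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik* 64, 85–96.

Ke, X. and Fan, Y. (2021). Bayesian $L_{1/2}$ regression. arXiv:2108.03464.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* 31.

Li, S., Cai, T. T. and Li, H. (2022). Estimation and inference with proxy data and its genetic applications. arXiv:2201.03727.

Polson, N. G., Scott, J. G. and Windle, J. (2014). The Bayesian bridge. *Journal of the Royal Statistical Society B* 76, 713–733.

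Rigollet, P. and Hütter, J.-C. (2023). *High-Dimensional Statistics*. Lecture notes.

Song, Q. and Liang, F. (2017). Nearly optimal Bayesian shrinkage for high dimensional regression. arXiv:1712.08964.

Su, B., Sun, Q., Yang, X. and Zhao, B. (2024). The exact risks of reference panel-based regularized estimators. Preprint.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wojtaszczyk, P. (2010). Stability and instance optimality for Gaussian measurements in compressed sensing. *Foundations of Computational Mathematics* 10, 1–13.

Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science* 27, 576–593.

Zheng, Z. et al. (2024). Leveraging functional genomic annotations and genome coverage to improve polygenic prediction of complex traits within and between ancestries. *Nature Genetics* 56, 767–777.

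Zhu, X. and Stephens, M. (2017). Bayesian large-scale multiple regression with summary statistics from genome-wide association studies. *Annals of Applied Statistics* 11, 1561–1592.

Zou, Y., Carbonetto, P., Wang, G. and Stephens, M. (2022). Fine-mapping from summary data with the "Sum of Single Effects" model. *PLOS Genetics* 18, e1010299.

# Supplementary Material

## S1 Proof of Theorems 1 and 2

We use four standard facts.

**(F1)** Let $S$ be the uncentered sample covariance of at least $n/3$ independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma\preceq\kappa I$. For fixed $u,v$ and $t>0$, Bernstein's inequality (Vershynin, 2018, Section 2.8) gives, with probability at least $1-2e^{-t}$,

$$
|u^T(S-\Sigma)v|\le C\|u\|\|v\|\big(\sqrt{t/n}+t/n\big).
$$

**(F2)** For a $k\times\nu$ standard Gaussian matrix with $k\le\nu$, each of the bounds $\sigma_{\min}\ge\sqrt\nu-\sqrt k-t$ and $\sigma_{\max}\le\sqrt\nu+\sqrt k+t$ fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).

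**(F3)** For $1\le k\le d/8$, there are $M$ vectors in $\{0,1\}^d$ of weight $k$, with pairwise Hamming distances at least $k/2$ and $\log M\ge(k/8)\log(1+d/(2k))$. This is the sparse Varshamov–Gilbert lemma (Rigollet and Hütter, 2023, Chapter 4).

**(F4)** For any law $Q$, every test among laws $P_1,\dots,P_M$ has average error probability at least $1-\{M^{-1}\sum_i\mathrm{KL}(P_i\|Q)+\log2\}/\log M$. This is Fano's inequality.

Put $p_1=\lfloor p/2\rfloor$. A *packing* is a set $\mathcal U$ of $M$ unit vectors that are $(s-1)$-sparse and supported on $\{2,\dots,p_1\}$, with pairwise squared distances at least $1/2$ and $\log M\ge\max(8,cL)$. By (F3), a packing exists when $C_0$ is large. Define

$$
\gamma=\tfrac12(1-\kappa^{-1})^2,\qquad \theta=h/2,\qquad \beta_u=\theta(e_1+\rho u)\quad\text{for } u\in\mathcal U,\ \ 0<\rho\le\gamma/2 .
$$

Lemmas S1–S3 give the lower bounds, and Lemma S4 gives the upper bounds.

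**Lemma S1.** *Let $P_u$ be the law of the data under $\beta_u$ and a possibly random $D$ with $(\beta_u,D)\in\Theta$. Suppose that, for each $\rho\le\gamma/2$, there are probability laws $\tilde P_u\le2P_u$ and $Q$ such that*

$$
M^{-1}\sum_{u}\mathrm{KL}(\tilde P_u\|Q)\le1+A\rho^2 .
$$

*Then the minimax risk is at least $ch^2\min(1,L/A)$.*

*Proof.* The angle $\vartheta$ between distinct $\beta_u$ and $\beta_{u'}$ is acute, so

$$
\|\beta_u\|^2\sin^2\vartheta\ge\|\beta_u\|^2(1-\cos\vartheta)=\tfrac12\theta^2\rho^2\|u-u'\|^2\ge\theta^2\rho^2/4 .
$$

The sine of the angle is a metric on lines, and $\ell(\hat\beta)\ge\kappa^{-1}\|\beta_u\|^2\sin^2\angle(\hat\beta,\beta_u)$. Consider the test that selects the line closest to that of $\hat\beta$, choosing arbitrarily if $\hat\beta=0$. Whenever it errs, $\ell(\hat\beta)\ge\theta^2\rho^2/(16\kappa)$.

Take $\rho^2=\min\{\gamma^2/4,\ \log M/(8A)\}$. By (F4), the average error probability is at least $1/2$ under the $\tilde P_u$, and hence at least $1/4$ under the $P_u$. ∎

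The next lemma adapts known lower bounds for proxy data (Li et al., 2022) and for linear measurements (Candès and Davenport, 2013).

**Lemma S2.** *We have $\mathcal R_{\rm raw}\ge c\min\{h^2,L(1/N+h^2/n)\}$ and $\mathcal R_{\rm lin}\ge c\min\{h^2,pL/(nN)\}$.*

*Proof.* We apply Lemma S1 three times with $\tilde P_u=P_u$.

First take $D=I$, and let $Q$ be the law under $\beta=\theta e_1$. The divergence is $N\theta^2\rho^2/2$, which gives the term $L/N$.

Next take $D_u=I-\rho(e_1u^T+ue_1^T)$. It has unit diagonal and eigenvalues $1$ and $1\pm\rho$. Moreover, $D_u\beta_u=\theta(1-\rho^2)e_1$ does not depend on $u$, and $(\beta_u,D_u)\in\Theta$. The data are thus equivalent to $n+1$ independent draws from $\mathcal N(0,D_u)$. Their divergence from standard normal draws is $-\frac{n+1}2\log(1-\rho^2)\le(n+1)\rho^2$, which gives the term $h^2L/n$.

Finally, fix a linear repair and take $D=I$. Let $\Pi$ be the orthogonal projector onto the row space of $T$. Then $Tb=T\Pi b$ and $\operatorname{tr}\Pi\le n$. The divergence from the law under $\theta e_1$ is at most $N\theta^2\rho^2u^T(\mathbb E\Pi)u/2$. Under a uniformly random signed permutation of coordinates $2,\dots,p_1$, the mean of $u^T(\mathbb E\Pi)u$ is at most $n/(p_1-1)$. Some image of $\mathcal U$ is therefore a packing for which we may take $A=CNh^2n/p$. ∎

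**Lemma S3.** *For every $N$, $\mathcal R_{\rm orth}\ge ch^2\min(1,pL/n^2)$.*

*Proof.* **Step 1: LD in a hidden direction.** Let $\eta=(\gamma-\rho^2)^{1/2}$ and $a_u=(\gamma e_1-\rho u)/\eta\in\mathbb R^{p_1}$. Draw $v$ uniformly from the unit sphere of $\mathbb R^{p-p_1}$, and set

$$
D=\begin{pmatrix}I&a_uv^T\\ va_u^T&I\end{pmatrix}.
$$

This matrix has unit diagonal and eigenvalues $1$ and $1\pm\|a_u\|$, where

$$
\|a_u\|^2=\frac{\gamma^2+\rho^2}{\gamma-\rho^2}\le2\gamma=(1-\kappa^{-1})^2 .
$$

Also $\beta_u^TD\beta_u=\theta^2(1+\rho^2)\le h^2$, so $(\beta_u,D)\in\Theta$. Since $a_u^T(e_1+\rho u)=\eta$, the two blocks of $D\beta_u$ are $\theta(e_1+\rho u)$ and $\theta\eta v$.

Given $v$, split $x\sim\mathcal N(0,D)$ into blocks $(z,w)$. Put $\sigma=\rho/\eta\le\min(1,C\rho)$, $t=v^Tw$ and $y=t+\sigma u^Tz$. Direct calculation gives

$$
x^TD\beta_u=\theta(z_1+\eta y),\qquad \operatorname{Cov}(z,y)=\gamma e_1/\eta,\qquad \operatorname{Var}(y)=1-\sigma^2 . \tag{S1}
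$$

Hence the law of $(z,y)$ depends on neither $u$ nor $v$, and $u^Tz$ is independent of $y$. The remainder $w-tv\sim\mathcal N(0,I-vv^T)$ is independent of $(z,y)$.

**Step 2: reduction to a shifted Wishart matrix.** Stack the rows of $X$ and the vector $x_0=\sqrt N(b-D\beta_u)$. Given $v$, these are $k=n+1$ independent $\mathcal N(0,D)$ vectors. Write $Z$ and $V$ for the two column blocks, and now let $y,t\in\mathbb R^k$ denote the stacked values, so that $t=y-\sigma Zu$.

By (S1), $Xb=XD\beta_u+Xx_0/\sqrt N$ is a function of $(Z,y,V)$ that involves neither $u$ nor $v$. The same is then true of $(X,P_{\rm ref}b)$.

Put $\nu=p-p_1-1$. After averaging over $v$, the law of $V$ given $(Z,y)$ is that of $[\,t,\ H\,]O$. Here $H$ is a $k\times\nu$ standard Gaussian matrix and $O$ is an independent Haar orthogonal matrix, whose first row plays the role of $v^T$. Two matrices with the same row Gram matrix differ by a right orthogonal factor. We can therefore simulate $V$, without knowing $u$, from

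$$
W=tt^T+W_0,\qquad W_0=HH^T .
$$

It suffices to apply Lemma S1 with $P_u$ the law of $(Z,y,W)$.

**Step 3: the divergence.** Let $Q$ be the law of $(Z,y,yy^T+W_0)$, which does not depend on $u$. Define

$$
F_1=\{\|y\|^2\le\nu/8\},\qquad F_2=\{W_0\succeq(\nu/4)I\}.
$$

Markov's inequality gives $\mathbb P(F_1^c)\le8k/\nu$. For $k\le\nu/16$, (F2) gives $\mathbb P(F_2^c)\le e^{-\nu/32}\le32/\nu$. For large $C_0$, the law $\tilde P_u$ obtained by conditioning on $F_1\cap F_2$ thus satisfies $\tilde P_u\le2P_u$.

Let $\Delta=tt^T-yy^T$ and $B=W_0^{-1/2}\Delta W_0^{-1/2}$. On $F_1\cap F_2$ we have $B\succeq-I/2$ and $\|B\|_F\le4\|\Delta\|_F/\nu$. The density $f$ of $W_0$ is proportional to $(\det W_0)^{(\nu-k-1)/2}e^{-\operatorname{tr}W_0/2}$ on positive definite matrices. Using $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$, we obtain

$$
\begin{aligned}
\log\frac{d\tilde P_u}{dQ}&\le\log2+\log\frac{f(W_0)}{f(W_0+\Delta)}\\
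&=\log 2+\frac12\operatorname{tr}\Delta-\frac{\nu-k-1}2\log\det(I+B)\\
&\le\log2+\frac12\operatorname{tr}\big[\{I-(\nu-k-1)W_0^{-1}\}\Delta\big]+\frac8\nu\|\Delta\|_F^2 .
\end{aligned} \tag{S2}
$$

Write $\tilde{\mathbb E}$ for expectation given $F_1\cap F_2$. Under this conditioning, $W_0$, $y$ and $\delta=t-y\sim\mathcal N(0,\sigma^2I_k)$ remain independent, and $\tilde{\mathbb E}\|y\|^2\le k$. Since $\Delta=y\delta^T+\delta y^T+\delta\delta^T$,

$$
\tilde{\mathbb E}\operatorname{tr}\Delta=k\sigma^2,\qquad
\tilde{\mathbb E}\|\Delta\|_F^2\le8k^2\sigma^2+2k(k+2)\sigma^4\le14k^2\sigma^2 .
$$

Orthogonal invariance gives $\tilde{\mathbb E}W_0^{-1}=\lambda I$ for a scalar $\lambda$. By Jensen's inequality, $\lambda\ge k/\tilde{\mathbb E}\operatorname{tr}W_0\ge\mathbb P(F_2)/\nu$. Therefore $1-(\nu-k-1)\lambda\le(k+33)/\nu$. Taking expectations in (S2) yields

$$
\mathrm{KL}(\tilde P_u\|Q)\le\log2+\frac{k(k+33)\sigma^2}{2\nu}+\frac{112k^2\sigma^2}{\nu}\le1+\frac{Cn^2}{p}\rho^2 .
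$$

Lemma S1 completes the proof. ∎

Let $\|w\|_*=\sup u^Tw$ and $\|B\|_*=\sup u^TBv$, where the suprema are over $2s$-sparse unit vectors. The following estimator is a variant of the Dantzig selector (Candès and Tao, 2007).

**Lemma S4.** *Let $\Gamma\succeq\kappa^{-2}I$ and $(\beta,D)\in\Theta$. Given a vector $g$ and a matrix $\hat\Gamma$, let $\hat\beta$ minimize $\|g-\hat\Gamma\beta'\|_*$ over $s$-sparse $\beta'$ with $\|\beta'\|\le\sqrt\kappa h$. Then*

$$
\|\hat\beta-\beta\|\le C\big(\|g-\Gamma\beta\|_*+h\|\hat\Gamma-\Gamma\|_*\big).
$$

*Proof.* The true $\beta$ is feasible, and $\delta=\hat\beta-\beta$ is $2s$-sparse with $\|\delta\|\le2\sqrt\kappa h$. Hence

$$
\kappa^{-2}\|\delta\|\le\|\Gamma\delta\|_*\le\|\hat\Gamma\delta\|_*+2\sqrt\kappa h\|\hat\Gamma-\Gamma\|_* .
$$

By minimality, $\|\hat\Gamma\delta\|_*\le2\|g-\hat\Gamma\beta\|_*\le2\|g-\Gamma\beta\|_*+2\sqrt\kappa h\|\hat\Gamma-\Gamma\|_*$. ∎

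*Proof of Theorems 1 and 2.* The lower bounds follow from Lemmas S2 and S3, because $\mathcal R_{\rm raw}\le\mathcal R_{\rm lin}\le\mathcal R_{\rm orth}$.

For the upper bounds, note that $\ell(\hat\beta)\le\min(h^2,\kappa\|\hat\beta-\beta\|^2)$. We may therefore assume $L\le n$. Write $[\xi]_L=(\mathbb E|\xi|^L)^{1/L}$, noting that $L\ge2$.

Taking a $1/2$-net on each support of size $2s$ bounds either starred norm by four times a maximum over at most $e^{CL}$ fixed directions. The $[\cdot]_L$ norm of such a maximum is at most $e^C$ times the largest individual norm. It thus suffices to consider fixed unit vectors $u,v$.

Let $S=Y^TY/k$ be as in (F1), with $k\le n$. Then

$$
[u^T(S-\Sigma)v]_L\le C\sqrt{L/n},\qquad \big[\|Su\|\big]_L\le C\sqrt{p/n}. \tag{S3}
$$

The first bound follows by integrating (F1). The second follows from $\|Su\|\le\|Y\|_{\rm op}\|Yu\|/k$, (F2) and the Cauchy–Schwarz inequality. If $S$ is independent of $b$, the identity

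$$
u^T(Sb-\Sigma D\beta)=u^T(S-\Sigma)D\beta+(Su)^T(b-D\beta)
$$

and conditioning on $S$ in the last term give

$$
[u^T(Sb-\Sigma D\beta)]_L\le Ch\sqrt{L/n}+C\sqrt{pL/(nN)}. \tag{S4}
$$

We now apply Lemma S4 to each type of data.

*Raw statistics.* Take $(\Gamma,\hat\Gamma,g)=(D,D_{\rm ref},b)$. The bound follows from (S3) and $[u^T(b-D\beta)]_L\le C\sqrt{L/N}$.

*Oblique projection.* The matrix $GX^T$ is almost surely invertible, and $GTb=Gb$. Take $(\Gamma,\hat\Gamma,g)=(D,D_{\rm ref},G^TGb/n)$. The bound follows from (S3), and from (S4) with $\Sigma=I$.

*Orthogonal projection.* Let $S_1,S_2$ be the sample covariances of two halves of the panel. Products over independent observations estimate powers of a covariance matrix without bias, as in Kong and Valiant (2018). Take $(\Gamma,\hat\Gamma,g)=(D^2,S_1S_2,D_{\rm ref}P_{\rm ref}b)$. Since $g=D_{\rm ref}b$, (S4) applies with $\Sigma=D$. Also,

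$$
u^T(S_1S_2-D^2)v=u^T(S_1-D)Dv+(S_1u)^T(S_2-D)v .
$$

Conditioning on $S_1$ and using (S3) bounds the $[\cdot]_L$ norm of this quantity by $C\sqrt{pL}/n$. Thus $\mathbb E\|\hat\beta-\beta\|^2\le CpL/(nN)+Ch^2pL/n^2$. ∎

*Selection by a tuning sample.* Suppose an oracle selects one of $j$ candidate estimates, each computed from the repaired data. Append the selected index to the data, and give it an independent uniform law under $Q$. Each divergence increases by at most $\log j$. The lower bounds therefore persist once $C_0$ is large enough that $\log M\ge8(1+\log j)$.

## S2 Proof of Theorem 3

Put $r=p/n$ and $m=\lfloor c_2n/\log r\rfloor$, where $c_2$ is fixed in Lemma S5. We choose $c_2$ first, then $K$, and $c_1$ last. Since $s\log r\le L\le c_1n$, a small $c_1$ ensures that $m\asymp n/\log r$ and that $s/m$ is below any prescribed constant. We also have $\log p\le L\le c_1n$. Define

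$$
q(x)=(x^TD_{\rm ref}x)^{1/2},\qquad \varphi(x)=\sum_j|x_j|^\alpha,\qquad \psi(x)=\sum_j\min(|x_j|,|x_j|^\alpha).
$$

The proof rests on three lemmas. Part (ii) of the first is the quotient property of Gaussian matrices (Gluskin, 1989; Wojtaszczyk, 2010), which we prove here for correlated columns.

**Lemma S5.** *For small $c_2$, the following hold with probability at least $1-Ce^{-cn}$:*

*(i) $(2\kappa)^{-1}\|x\|^2\le q(x)^2\le2\kappa\|x\|^2$ for all $m$-sparse $x$;*

*(ii) $\|X^Tw\|_\infty\ge c\sqrt{\log r}\,\|w\|$ for all $w\in\mathbb R^n$.*

*Proof.* We have $m\log(ep/m)\le c_2\{3+\log(1/c_2)\}n$. Apply (F1), with $t$ a small multiple of $n$, over nets of the $m$-sparse unit vectors. For small $c_2$, this gives $|x^T(D_{\rm ref}-D)x|\le\|x\|^2/(2\kappa)$ for all $m$-sparse $x$, proving (i).

For (ii), represent $X$ as $\kappa^{-1/2}G+X'$, with $G$ standard Gaussian and independent of $X'$. Fix a unit vector $w$ and let $t^2=\log r/(2\kappa)$. Given $X'$, the coordinates of $X^Tw$ are independent normals with variance $1/\kappa$. For large $r$, each exceeds $t$ in absolute value with probability at least $r^{-1/2}$. By Chernoff's bound, at least $p/(2\sqrt r)$ of them do so, except with probability $e^{-n\sqrt r/8}$.

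This holds simultaneously on an $r^{-1/2}$-net of the sphere, of size at most $(3\sqrt r)^n$, except with probability $e^{-n}$. By (F2), $\|X\|_{\rm op}^2\le9\kappa p$ except with probability $e^{-p/2}$. Moving from any unit vector to its nearest net point then changes at most $36\kappa p/(rt^2)$ coordinates by more than $t/2$. For large $r$, this is fewer than $p/(2\sqrt r)$. Hence $\|X^Tw\|_\infty\ge t/2$ for every unit $w$. ∎

The next lemma shows that a vector in $\operatorname{col}(D_{\rm ref})$ with small coordinates cannot pull the posterior far away. Inequality (S5) is analogous to the null consistency condition of Zhang and Zhang (2012).

**Lemma S6.** *Assume the conclusions of Lemma S5. Let $\zeta\in\operatorname{col}(D_{\rm ref})$ satisfy $\|\zeta\|_\infty\le2$, and let $J$ be a set of $s$ indices, with $s/m$ sufficiently small. For all $x$, writing $q=q(x)$ and $\psi=\psi(x)$,*

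$$
\zeta^Tx\le q^2/4+C_1\psi, \tag{S5}
$$

$$
\|x\|^2\le C\big\{q^2+\psi+m(\psi/m)^{2/\alpha}\mathbf 1(\psi>m)\big\}, \tag{S6}
$$

$$
\varphi(x_J)\le Cs+C\sqrt s\,q+\psi/4 . \tag{S7}
$$

*The constants depend only on $\kappa$.*

*Proof.* Sort the coordinates by decreasing magnitude and split them into blocks of size $m$. Each block after the first has Euclidean norm at most $m^{-1/2}$ times the $\ell_1$ norm of the preceding block. Lemma S5(i) therefore gives, for every $x$,

$$
q(x)\le C\big(\|x\|+\|x\|_1/\sqrt m\big). \tag{S8}
$$

*Case $\psi\le m$.* Let $A=\{j:|x_j|>1\}$. Then $|A|\le\psi\le m$ and $\|x_{A^c}\|^2\le\|x_{A^c}\|_1\le\psi$. By (S8), $q(x_{A^c})\le C\sqrt\psi$, so $\|x_A\|\le Cq(x_A)\le C(q+\sqrt\psi)$. Consequently,

$$
\|x\|\le C(q+\sqrt\psi),\qquad \|x\|_1\le C(q\sqrt\psi+\psi). \tag{S9}
$$

These bounds give (S6) and, because $\zeta^Tx\le2\|x\|_1$, also (S5). Inequality (S7) follows from $\varphi(x_J)\le s+\sqrt s\|x\|$.

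*Case $\psi>m$.* Write $\zeta=X^Tw/\sqrt n$. Lemma S5(ii) gives $\|w\|\le C\sqrt m$. Hence $\zeta^Tx\le\|w\|q\le Cq\sqrt\psi$, which proves (S5).

Next let $R=(\psi/m)^{1/\alpha}>1$. Since $\psi(x/R)\le R^{-\alpha}\psi=m$, we may apply (S9) to $x/R$. This gives $\|x\|\le C(q+R\sqrt m)$, and hence (S6). Finally, concavity and subadditivity of $t\mapsto t^\alpha$ give

$$
\varphi(x_J)\le s\Big(\frac{\|x\|}{\sqrt s}\Big)^\alpha\le Cs\Big(1+\frac q{\sqrt s}+R^\alpha\sqrt{\frac ms}\Big)=Cs+C\sqrt s\,q+C\sqrt{\frac sm}\,\psi .
$$

This proves (S7) when $s/m$ is small. ∎

**Lemma S7.** *Let $a\ge64p^\alpha/\alpha$, and let $\mu$ be the probability law on $\mathbb R$ with density proportional to $e^{-a|t|^\alpha}$. Then*

$$
\int e^{-a|t|^\alpha/4}dt\le1,\qquad \int|t|\,d\mu\le\frac1{2p},\qquad \int e^{3a\psi(t)/4}d\mu\le1+\frac a{2p}.
$$

*Proof.* For $z\ge1$, the bound $(\log\Gamma)'(z)\le\log z$ implies $\Gamma(1+z)\le z^z$ and $\Gamma(2z)/\Gamma(z)\le(2z)^z$. The first integral equals $2\Gamma(1+1/\alpha)(4/a)^{1/\alpha}$, which is at most one. Also,

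$$
\int|t|e^{3a|t|^\alpha/4}d\mu=\Big(\frac{16}a\Big)^{1/\alpha}\frac{\Gamma(2/\alpha)}{\Gamma(1/\alpha)}\le\Big(\frac{32}{\alpha a}\Big)^{1/\alpha}\le\frac1{2p}.
$$

This gives the second bound. It also gives the third, since $e^{3a\psi(t)/4}-1\le a|t|e^{3a|t|^\alpha/4}$. ∎

*Proof of Theorem 3.* Gaussian tail bounds and (F1), with a union bound over coordinates, show that with probability at least $1-C/p$,

$$
\|b-D_{\rm ref}\beta_0\|_\infty\le C\sqrt{\log p/N}+Ch\sqrt{\log p/n}\le\varepsilon .
$$

The last inequality holds for large $K$ because $p^\alpha/\alpha\ge\log p$. We work on the intersection of this event with that of Lemma S5, which still has probability at least $1-C/p$. By (3), the vector $\zeta=(\tilde b-D_{\rm ref}\beta_0)/\varepsilon$ satisfies the hypotheses of Lemma S6.

Take $K\ge4(C_1+2)$, and put $\Lambda=N\varepsilon^2$ and $a=K\Lambda=(\varepsilon/\tau)^\alpha$. Then $\Lambda\ge1/\alpha$ and $a\ge64p^\alpha/\alpha$. Let $J$ be a set of $s$ indices containing the support of $\beta_0$, and change variables to $x=(\beta-\beta_0)/\varepsilon$. With respect to the measure $d\bar\mu=dx_J\prod_{j\notin J}\mu(dx_j)$, the posterior density is proportional to $e^{\Lambda H(x)}$, where

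$$
H(x)=\zeta^Tx-q^2/2-K\{\varphi(\beta_0/\varepsilon+x_J)-\varphi(\beta_0/\varepsilon)\}.
$$

By subadditivity, the term in braces is at most $\varphi(x_J)$ in absolute value.

We first bound the normalizing constant. By Lemma S7 and Markov's inequality, the set $\{\|x_J\|_\infty\le1,\ \|x_{J^c}\|_1\le1\}$ has $\bar\mu$-measure at least $2^s/2\ge1$. On this set, (S8) gives $q^2\le Cs$, and so $H\ge-Cs$. Thus

$$
\int e^{\Lambda H}d\bar\mu\ge e^{-C\Lambda s}. \tag{S10}
$$

In the other direction, (S5) gives

$$
H+q^2/8+2\psi\le-q^2/8+K\psi/4+2K\varphi(x_J)-K\varphi(x_J).
$$

Apply (S7) to the term $2K\varphi(x_J)$, maximize over $q$, and use $\psi\le\varphi(x_J)+\psi(x_{J^c})$. This yields

$$
H+q^2/8+2\psi\le Cs+\tfrac34K\psi(x_{J^c})-\tfrac14K\varphi(x_J).
$$

The right side separates over coordinates, so Lemma S7 gives

$$
\int e^{\Lambda(H+q^2/8+2\psi)}d\bar\mu\le e^{C\Lambda s}\Big(1+\frac a{2p}\Big)^p\le e^{C\Lambda s+K\Lambda/2}.
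$$

Dividing by the normalizing constant and using (S10), we obtain the posterior moment bound

$$
\mathbb E_\pi\, e^{\Lambda(q^2/8+2\psi)}\le e^{C_2\Lambda s}. \tag{S11}
$$

Jensen's inequality now gives $\mathbb E_\pi(q^2+\psi)\le Cs$.

It remains to control the last term of (S6). For $\psi>m$, the bounds $\log t\le t-1$, $1/(\alpha m)\le\Lambda$ and $m\le e^{\Lambda m}$ give

$$
m(\psi/m)^{2/\alpha}\le me^{2\Lambda(\psi-m)}\le e^{2\Lambda\psi-\Lambda m}.
$$

By (S11), the right side has posterior expectation at most $e^{\Lambda(C_2s-m)}$, which is at most one for small $c_1$. Hence $\mathbb E_\pi\|x\|^2\le Cs$, proving the first claim.

On the same event, $\ell(\bar\beta)\le\kappa\|\bar\beta-\beta_0\|^2\le Cs\varepsilon^2$. Since $\ell\le h^2$ always, the complementary event contributes at most $Ch^2/p\le Cs\varepsilon^2$ to the risk. ∎
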